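# A Cubic Law for Greedy Recovery of Non-negative and Combined Sparse Representations on Well-Conditioned Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combined orthogonal matching pursuit (COMB-OMP) recovers sparse vectors in which some or all entries are known to be non-negative. For a dictionary with $M$ rows and redundancy bounded away from one, its coherence guarantee reaches only sparsity $S=O(\sqrt M)$. We determine, up to an arbitrarily small power of $M$, how far this can be improved on well-conditioned dictionaries.

For every $\epsilon>0$, we construct explicit dictionaries on which the algorithm recovers every non-negative vector with $S\le M^{1-\epsilon}$ non-zero entries, while selecting at most $S^3/M^{2-\epsilon}$ wrong atoms. In particular, it selects none up to sparsity $M^{2/3-\epsilon}$. The redundancy of these dictionaries is a constant greater than one that depends on $\epsilon$.

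We then prove two converses for dictionaries whose redundancy is bounded away from one and whose $S$-column submatrices have singular values bounded away from zero. Avoiding all wrong atoms forces $S=O(M^{2/3})$. If the spectral norm is also bounded, some run on an $S$-sparse non-negative vector selects at least $\lfloor cS^3/M^2\rfloor$ wrong atoms.

## 1. Introduction

We study the underdetermined linear model
$$y=X\alpha+D\beta=G\delta,\qquad \alpha\ge0. \tag{1}$$
The dictionary $G=[X\ \ D]\in\mathbb R^{M\times K}$ has unit-norm columns $g_i$, called atoms, and its redundancy is $K/M$. A coefficient vector is *admissible* if its entries on $X$ are non-negative. When $D$ is empty, (1) is the non-negative model.

The COMB-OMP algorithm of Ramamurthy, Thiagarajan and Spanias [1] starts from the residual $r=y$. It gives an atom of $X$ the *score* $\max(g_i^Tr,0)$, and an atom of $D$ the score $|g_i^Tr|$. Each iteration selects a new atom of largest score, computes an admissible least squares fit $\hat\delta$ on the selected atoms, and sets $r=y-G\hat\delta$. A *run* continues until $r=0$. Ties may be resolved in any way.

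**Definition 1.** A selected atom is *wrong* if it lies outside the support of $\delta$. We write $W(G,S)$ for the largest number of wrong atoms in any run on any admissible vector with at most $S$ non-zero entries.

A deterministic sparsity threshold in the sense of [1] asserts that $W(G,S)=0$. We ask how large such a threshold can be for the best dictionary, and how quickly $W$ must grow beyond it.

### 1.1. Prior Work

Theorem 3.9 of [1] guarantees recovery when $S<\frac12(1+1/\mu)$, where $\mu$ is the coherence of $G$. The analysis there gives COMB-OMP a weaker guarantee than orthogonal matching pursuit (OMP), although the experiments favor COMB-OMP. The purely non-negative algorithm goes back to [2], and its $S$-step success under the same coherence condition is proved in [3]. By the Welch bound, these guarantees stop at $S=O(\sqrt M)$ when the redundancy is bounded away from one.

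Shen and Mousavi [4] give recovery conditions for a fixed support, and sufficient conditions of restricted isometry type. For ordinary OMP, Tropp [5] gives an exact recovery condition, Rauhut [6] shows that uniform recovery in $S$ steps fails on random Fourier matrices with too few rows, and Zhang [7] proves recovery in $O(S)$ steps under restricted isometry. We know of no published $S$-step guarantee for COMB-OMP beyond order $\sqrt M$ at fixed redundancy.

The closest construction is that of Kümmerle and Mixon [8], who obtain explicit restricted isometries of order $M^{2/3-o(1)}$. Their Gram matrices, like ours, have a few large negative entries and many small positive ones. They also prove an $M^{2/3}$ barrier for restricted isometry estimates that ignore signs. Neither result concerns greedy selection. Their positive inner products have order $M^{-2/3}$, whereas our argument needs order close to $M^{-1}$ to approach the exponent $2/3$.

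### 1.2. Contributions

Theorem 2.1 gives, for each integer $d\ge2$, explicit well-conditioned dictionaries with
$$W(G,S)=O\big(S^3/M^{2-1/(d+1)}\big)\qquad\text{for }S\le cM^{1-1/(d+1)}.$$
For example, redundancy $1.3$ allows recovery without wrong atoms up to sparsity of order $M^{5/9}$. As $d$ grows, this exponent approaches $2/3$ and the redundancy approaches one.

The converses assume $K-M\ge\omega K$ and a lower bound $\gamma>0$ on the eigenvalues of all $S$-column Gram matrices. They hold for every split of $G$ into $X$ and $D$.

- Theorem 3.3 gives $W(G,S)\ge\lfloor cS^3/M^2\rfloor$, where $c$ depends on $\omega$, $\gamma$ and a bound on the spectral norm of $G$.
- Theorem 3.6 shows that $W(G,S)=0$ forces $S\le C(M/(\omega^4\gamma^2))^{2/3}$, with no bound on the spectral norm.

A lower bound on these eigenvalues is needed for stability under noise even when the support is known. We make no claim of optimality among ill-conditioned dictionaries.

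### 1.3. Notation

We write $\Gamma=G^TG$. For an index set $F$, $G_F$ is a column submatrix, $\Gamma_F$ is a principal submatrix, and $Q_F$ projects orthogonally onto the complement of the span of $G_F$. We put
$$\gamma_S(G)=\min_{1\le|F|\le S}\lambda_{\min}(\Gamma_F).$$
The Euclidean and spectral norms are written $\|\cdot\|$. Further, $[x]^\pm=\max(\pm x,0)$, $e_j$ is a coordinate vector, and $\mathbf 1_F$ is an indicator vector.

We use three standard properties of the least squares update.

- **(P1)** Every selected atom has score zero, and $g_i^Tr=0$ whenever $\hat\delta_i\ne0$.
- **(P2)** Selecting an atom of score $s$ lowers $\|r\|^2$ by at least $s^2$.
- **(P3)** For a fixed selected set, $r$ is a continuous and positively homogeneous function of $y$, because the fit is a projection onto a closed convex cone.

By (P1), $\|r\|^2=r^Ty=\sum_i\delta_ig_i^Tr$. Hence some unselected atom has positive score whenever $r\neq0$, and every run ends. The three properties, and so all our results, also hold for the variant implemented in [1], which omits the sign constraint from the least squares update.

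## 2. Non-negative Sparse Representations

We first state the main result of this section and prove it after two lemmas.

**Theorem 2.1.** *Let $d\ge2$ be an integer and let $1<R<R_d=2/(2-1/d!)$. There are constants $c,C>0$ and an explicit infinite family of dictionaries $G=X$, with $K\ge RM$ and $\|G\|^2\le2$, such that the following holds for $1\le S\le cM^{1-1/(d+1)}$. We have $\gamma_{2S}(G)\ge c$, every run on a non-negative $S$-sparse vector returns that vector, and*
$$W(G,S)\le \frac{CS^3}{M^{2-1/(d+1)}}.$$
*In particular, $W(G,S)=0$ up to a constant multiple of $M^{2/3-1/(3d+3)}$.*

The first lemma applies to the full model (1). It separates the negative inner products within $X$ from all the others. Let $A_{ij}=[g_i^Tg_j]^-$ when both atoms belong to $X$, and $A_{ij}=0$ otherwise. Write
$$\Gamma=I-A+E,\qquad \nu=\max_{i,j}|E_{ij}|.$$
Thus $\nu$ bounds the coherence of $D$, the cross-coherence, and the positive inner products between distinct atoms of $X$.

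**Lemma 2.2.** *Let $0<\gamma\le\frac12$. Suppose that $\|A_F\|\le1-2\gamma$ for all $|F|\le2S$, and that $\nu S<\gamma^2$. Then $\gamma_{2S}(G)\ge\gamma$, every run on an admissible $S$-sparse vector returns that vector, and*
$$W(G,S)\le\nu^2S^3/\gamma^4.$$

*Proof.* For $|F|\le2S$ we have $\|E_F\|\le2S\nu\le\gamma$, which gives the first assertion. For such $F$, define
$$h^F=(I-A_F)^{-1}\mathbf 1=\sum_{k\ge0}A_F^k\mathbf 1 .$$
Since $A$ is entrywise non-negative, $h^F_j$ does not decrease when $F$ grows. Also $\|h^F\|^2\le S/(2\gamma^2)$.

Suppose a run is about to select its $\ell$-th wrong atom $j$, where $\ell\le S$. Let $s>0$ be its score. The vector $u=\delta-\hat\delta$ has at most $2S$ non-zero entries, satisfies $u_j=0$, and agrees with $\delta$ outside the support of $\hat\delta$. By (P1),
$$\gamma\|u\|^2\le u^T\Gamma u=\sum_{i:\,\hat\delta_i=0}\delta_i\,g_i^Tr\le s\sqrt S\,\|u\|.$$
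Therefore $\|u\|_1\le\sqrt2\,sS/\gamma$, and
$$\|Eu\|_\infty\le bs,\qquad b=\sqrt2\,\nu S/\gamma<1 .$$

If $g_j$ belonged to $D$, we would have $s=|(Eu)_j|<s$. So it belongs to $X$. Let $T$ consist of $j$ and the support of $\hat\delta$, so that $(\Gamma u)_T=se_j$. Outside $T$, the entries of $u$ on $X$ are non-negative. Hence, entrywise,
$$(I-A_T)u_T\ge s(e_j-b\mathbf 1).$$
The inverse of $I-A_T$ is entrywise at least $I$. Applying it and reading entry $j$ gives $0=u_j\ge s(1-bh^T_j)$, that is, $bh_j^T\ge1$.

Now let $F$ consist of the support of $\delta$ and the first $\ell$ wrong atoms. By monotonicity, each of these wrong atoms satisfies $bh_j^F\ge1$. Consequently
$$\ell\le b^2\|h^F\|^2\le\nu^2S^3/\gamma^4<S .$$
A run therefore never reaches $S$ wrong atoms, and the bound applies to all the wrong atoms it selects. At the end of the run, $Gu=0$ and $u$ is $2S$-sparse, so $u=0$. ∎

We now need a Gram matrix with a large null space, very small positive entries, and submatrices $A_F$ of norm below one. We start from the incidence graphs of Wenger [9].

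Let $q>d$ be prime and put $N=q^{d+1}$. Take the $N$ points of $\mathbb F_q^{d+1}$ and the $N$ affine lines with directions $v_a=(1,a,\dots,a^d)$, $a\in\mathbb F_q$. Let $B$ be their point–line incidence matrix. All its row and column sums equal $q$. The spectrum of these graphs was found in [10], and we include the part we need.

**Lemma 2.3** ([10]). *The matrix $Y=(B-q^{-d}\mathbf 1\mathbf 1^T)/\sqrt{dq}$ has norm one. Its singular value one has multiplicity $(q-1)\binom qd$.*

*Proof.* We have $(BB^Tf)(x)=\sum_{a,t\in\mathbb F_q}f(x+tv_a)$. The additive character indexed by $\xi\in\mathbb F_q^{d+1}$ is thus an eigenvector. Its eigenvalue is $q$ times the number of roots of $\xi_0+\xi_1a+\dots+\xi_da^d$ in $\mathbb F_q$.

Subtracting $q^{-d}\mathbf 1\mathbf 1^T$ from $B$ removes the contribution of $\xi=0$. Every other polynomial has at most $d$ roots, and exactly $(q-1)\binom qd$ of them have $d$ distinct roots. ∎

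### 2.1. Proof of Theorem 2.1

By Lemma 2.3,
$$\Gamma_0=\begin{bmatrix}I&-Y\\-Y^T&I\end{bmatrix}$$
is positive semidefinite, with unit diagonal, norm two, and rank $M=2N-(q-1)\binom qd$. It is therefore the Gram matrix of $2N$ unit vectors in $\mathbb R^M$, indexed by the points and the lines.

Choose $\rho\in(0,1)$ with $(1-\rho)R_d>R$, and let $Z=\{0,\dots,\lceil\rho q\rceil-1\}$. Delete the points whose first coordinate lies in $Z$, and the lines with direction $v_a$ for $a\in Z$. The remaining vectors form $G$. Lowering a spectral radius by deleting a set that is near every vertex is an idea of Jiang, Tidor, Yao, Zhang and Zhao [11].

We have $\|G\|^2\le2$ and $K=2(q-|Z|)q^d$. Thus $K/M\to(1-\rho)R_d$ as $q\to\infty$. Positive inner products between distinct atoms come only from non-incident point–line pairs, so
$$\nu\le q^{-d-1/2}. \tag{2}$$

On the retained indices, $A$ is bounded entrywise by
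$$A_0=\frac1{\sqrt{dq}}\begin{bmatrix}0&B\\B^T&0\end{bmatrix}.$$
Let $u\ge0$ be a unit vector supported on a set $F$ of at most $\rho q^d/2$ retained indices. The matrix $A_0^2$ is block diagonal, with blocks $YY^T+\mathbf 1\mathbf 1^T/(dq^d)$ and $Y^TY+\mathbf 1\mathbf 1^T/(dq^d)$. Hence
$$\|A_0u\|^2\le1+\frac{\|u\|_1^2}{dq^d}\le1+\frac{\rho}{2d}.$$

Every point lies on $|Z|$ deleted lines, and every line contains $|Z|$ deleted points. Since all terms are non-negative,
$$\sum_{l\text{ deleted}}(A_0u)_l^2\ge\sum_iu_i^2\sum_{l\text{ deleted}}(A_0)_{li}^2=\frac{|Z|}{dq}\ge\frac\rho d .$$
Subtracting gives $\|A_Fu\|^2\le1-\rho/(2d)$. A non-negative matrix attains its norm on a non-negative vector, so $\|A_F\|\le1-\rho/(4d)$.

Put $\gamma=\rho/(8d)$. For $S\le\rho q^d/4$ and large $q$, inequality (2) gives $\nu S<\gamma^2$. Lemma 2.2 now yields the eigenvalue bound, exact recovery, and
$$W(G,S)\le\gamma^{-4}q^{-2d-1}S^3.$$
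The theorem follows because $q^{d+1}\le M\le2q^{d+1}$. ∎

**Remark 1.** The improvement comes from the sign information. These dictionaries have coherence $\mu=(1-q^{-d})/\sqrt{dq}$. Take $\lfloor1/\mu\rfloor+1$ retained lines through a retained point. Their atoms are orthonormal, and their sum has correlation less than $-1$ with the atom of that point. Ordinary OMP therefore errs in its first step at sparsity $O(M^{1/(2d+2)})$.

**Remark 2.** Taking the direct sum with an identity matrix $D$ changes neither $\nu$ nor the bounds on $\|A_F\|$. With at most $M$ such unconstrained atoms, we obtain combined dictionaries with the same exponents and redundancy at least $(R+1)/2$.

## 3. Combined Sparse Representations

We turn to the lower bounds. In this section $0<\omega,\gamma\le1$, and we assume
$$K-M\ge\omega K,\qquad \gamma_S(G)\ge\gamma. \tag{3}$$
In particular $S\le M<K$. All the coefficient vectors we construct are non-negative, so the split of $G$ into $X$ and $D$ is arbitrary.

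Very large coefficients force the algorithm to project out a prescribed set of atoms. This device appears in the analysis of reachable supports in [12]. The following version allows wrong selections along the way.

**Lemma 3.1.** *Assume (3). Let $T$ be an index set and $x\ge0$ a vector, with $|T|+\|x\|_0\le S$ and $|T|+W(G,S)\le S$. There are $\lambda>0$, a run on $\lambda\mathbf 1_T+x$, and a time $k_0\le|T|+W(G,S)$ reached by that run, with the following property. At every time $k\in[k_0,S]$ that the run reaches, all of $T$ has been selected, and*
$$r=Q_TG(x-\hat\delta),\qquad \|r\|\le\|Q_TGx\|.$$

*Proof.* See Appendix A.

### 3.1. Spectral Norm Bounded

The next lemma constructs a decoy. After $T$ is projected out, the true vector $x$ resembles a much sparser vector $w$ supported on wrong atoms.

**Lemma 3.2.** *Given $\omega,\gamma,\Lambda$, $L\ge1$ and $\eta>0$, there is a constant $C_0$ with the following property. Assume (3) and $\|G\|^2\le\Lambda$, and let $m\ge1$ be an integer with $S\ge C_0(mK^2)^{1/3}$. Then there are disjoint index sets $T$ and $J$ with $|J|=m$, a vector $x\ge0$ vanishing on $J$, and a vector $w$ supported on $J$, such that:*

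1. *$|T|+\|x\|_0\le S/2$;*
2. *$w_j\ge\frac12$ on $J$, and $\|w\|^2\le32m/\omega^2$;*
3. *the vector $v=Q_TG(x-w)$ satisfies $\|G_F^Tv\|\le\eta\sqrt m$ whenever $|F|\le Lm$.*

*Proof.* See Appendix B.

An energy argument, of the kind used in [7] to prove recovery, now shows that the algorithm selects much of the decoy.

**Theorem 3.3.** *For all $\omega,\gamma,\Lambda$ there is $c>0$ such that every dictionary satisfying (3) and $\|G\|^2\le\Lambda$ has*
$$W(G,S)\ge\lfloor cS^3/M^2\rfloor .$$

*Proof.* Fix an integer $L_0>2304\,\Lambda/(\omega\gamma)^2$. Take $L=L_0+2$ and $\eta=\gamma/6$ in Lemma 3.2, and enlarge $C_0$ so that $C_0\ge2L$. Let $m\ge1$ satisfy $S\ge C_0(mK^2)^{1/3}$. Since $S\le K$, we have $Lm\le S/2$. We claim that $W(G,S)\ge m/2$.

Suppose otherwise. Take $T,J,x,w,v$ from Lemma 3.2 and the run from Lemma 3.1. Note that $k_0+L_0m\le S$. At any time $k\in[k_0,k_0+L_0m]$ reached by the run,
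$$r=Q_TGu+v,$$
where $u$ is $w-\hat\delta$ with its entries on $T$ set to zero. The vector $u$ has at most $Lm$ non-zero entries, and $|T|+Lm\le S$. Hence
$$\|Q_TGu\|^2\ge\gamma\|u\|^2.$$

The atoms of $J$ lie outside the true support, so more than half of them are unselected. Thus $\|u\|\ge\sqrt{m/8}$, and
$$|v^TGu|\le\eta\sqrt m\,\|u\|\le\tfrac\gamma2\|u\|^2.$$
Since $Q_Tv=v$, it follows that
$$\|r\|^2\ge\|v\|^2,\qquad r^TGu\ge\tfrac\gamma2\|u\|^2. \tag{4}$$

Let $s$ be the largest score. The residual is orthogonal to $G_T$, so (P1) gives
$$r^TGu=r^TGw\le s\sum_{j\in J\text{ unselected}}w_j\le s\sqrt m\,\|u\|.$$
With (4), this shows $s\ge\gamma/6$. The run therefore continues through all $L_0m$ steps, and by (P2) each step lowers $\|r\|^2$ by at least $\gamma^2/36$.

At time $k_0$, however,
$$\|r\|^2\le\|Q_TGw+v\|^2\le\|v\|^2+\Lambda\|w\|^2+2\eta\sqrt m\,\|w\|\le\|v\|^2+\frac{64\Lambda m}{\omega^2}.$$
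The first inequality in (4) then forces $L_0\gamma^2/36\le64\Lambda/\omega^2$, contrary to the choice of $L_0$. This proves the claim.

Finally, take $m=2\lfloor S^3/(2C_0^3K^2)\rfloor$ if this is positive, and use $K=\operatorname{tr}\Gamma\le\Lambda M$. ∎

### 3.2. Spectral Norm Unrestricted

Dictionaries with non-negative entries often have large spectral norm. For the threshold at which the first wrong atom appears, we can remove the norm assumption. We begin with a necessary condition, which is a one-sided counterpart of the exact recovery condition in [5].

**Lemma 3.4.** *Assume (3) and $W(G,S)=0$. If $j\in F$, $|F|\le S$ and $H=\Gamma_F^{-1}$, then*
$$\sum_{l\in F}[H_{lj}]^-\le H_{jj}. \tag{5}$$

*Proof.* See Appendix C.

**Lemma 3.5.** *There is an absolute constant $C_1$ such that (3), together with (5) for all $j\in F$ and $|F|\le S$, implies*
$$S^{3/2}\le\frac{C_1K}{\omega^4\gamma^2}.$$

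*Proof.* See Appendix D.

**Theorem 3.6.** *There is an absolute constant $C$ such that every dictionary satisfying (3) and $W(G,S)=0$ has*
$$S\le C\left(\frac{M}{\omega^4\gamma^2}\right)^{2/3}.$$

*Proof.* If $K\le2M$, combine the two lemmas. If $K>2M$, keep any $2M$ atoms. They inherit (5) and the eigenvalue bound, so Lemma 3.5 applies to them with $\omega=\frac12$. ∎

## 4. Computational Complexity

A run on an $S$-sparse vector takes at most $S+W(G,S)$ iterations. Throughout the range of Theorem 2.1 we have $W(G,S)/S=O(M^{-1/(d+1)})$. Exact recovery on those dictionaries therefore takes at most $(1+o(1))S$ iterations, and the correlation steps cost $O(SMK)$ operations in total, as in [1].

Theorems 2.1 and 3.3 also determine the best exponent for the number of wasted iterations. Call a sequence of dictionaries with $M\to\infty$ *well-conditioned at sparsity $S$* if it satisfies (3) and $\|G\|^2\le\Lambda$ with constants independent of $M$.

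**Corollary 4.1.** *Fix $0<a<1$ and put $S=\lfloor M^a\rfloor$. Over all sequences that are well-conditioned at sparsity $S$,*
$$\inf\ \limsup_{M\to\infty}\frac{\log(1+W(G,S))}{\log M}=\max(0,\,3a-2).$$

*Proof.* The lower bound is Theorem 3.3. For the upper bound, let $d\to\infty$ in Theorem 2.1. ∎

## 5. Conclusions

Among well-conditioned dictionaries with redundancy bounded away from one, the supremum of the sparsity exponents at which COMB-OMP can avoid all wrong atoms is $2/3$, compared with the $1/2$ available from coherence. Beyond that point, the best achievable worst-case number of wrong atoms is $S^3/M^2$, up to an arbitrarily small power of $M$.

Our construction approaches these exponents by lowering the redundancy toward one. We have not determined the best exponent at a prescribed redundancy, and our converses do not cover dictionaries whose restricted eigenvalues decay quickly.

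## Appendix A. Proof of Lemma 3.1

Choose a run for every positive integer $\lambda$. There are finitely many selection sequences, so one of them occurs for an unbounded set of $\lambda$. Restrict to that set, and let $F_k$ be the first $k$ selected indices.

By (P3), the residual at time $k$, divided by $\lambda$, converges to the residual $\bar r_k$ of $G\mathbf 1_T$ on $F_k$. Let $k_0$ be the first time at which $\bar r_k=0$. Such a time exists because the final residual is zero.

The inequalities between scores pass to the limit, so the first $k_0$ selections form a run on $\mathbf 1_T$. Hence
$$k_0\le|F_{k_0}\cup T|\le|T|+W(G,S)\le S.$$
These atoms are linearly independent, and $G\mathbf 1_T$ lies in the span of $G_{F_{k_0}}$. Therefore $T\subseteq F_{k_0}$.

For $k_0\le k\le S$, the matrix $G_{F_k}$ has full column rank, so $\hat\delta/\lambda\to\mathbf 1_T$. For large $\lambda$, the fit is thus non-zero on all of $T$ at all these times. By (P1), $r$ is orthogonal to $G_T$, which gives $r=Q_TG(x-\hat\delta)$. Finally, $\|r\|^2=r^Ty=r^TQ_TGx$, which gives the norm bound. ∎

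## Appendix B. Proof of Lemma 3.2

Put $\tau=(m/K)^{1/3}$, so that $m=\tau^3K$ and $S\ge C_0\tau K$. Since $S\le K$, we have $\tau\le1/C_0$. Implied constants below depend only on $\omega,\gamma,\Lambda,L,\eta$. We choose $C_0$ last, so we may assume that $\tau$ is sufficiently small and that each set of size $O(\tau K)$ below has size at most $S/4$.

*Step 1: controlling the sum of all atoms.* Start with $T_0=\emptyset$. While some atom has correlation exceeding $\tau^{-1/2}$ in absolute value with $h=Q_{T_0}G\mathbf 1$, add its index to $T_0$. Initially $\|h\|^2\le\Lambda K$, and each addition lowers $\|h\|^2$ by more than $1/\tau$. The process therefore ends with $|T_0|\le\Lambda\tau K$. The final vector $\xi=G^Th$ satisfies
$$\xi_{T_0}=0,\qquad\|\xi\|_\infty\le\tau^{-1/2},\qquad\|\xi\|^2\le\Lambda^2K.$$
For small $\tau$, the set $Z=T_0\cup\{i:\xi_i^2>4\Lambda^2/\omega\}$ has at most $\omega K/2$ elements.

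*Step 2: a null vector with $m$ large entries.* Let $P$ project orthogonally onto the null vectors of $G$ that vanish on $Z$. Its trace is at least $\omega K/2$, so at least $\omega K/4\ge2m$ of its diagonal entries are at least $\omega/4$.

Choose $2m$ such indices, and let $\sigma$ maximize $\sigma^TP\sigma$ among vectors equal to $\pm1$ on them and zero elsewhere. Changing one sign shows that $\sigma_j(P\sigma)_j\ge P_{jj}$ at each chosen index. This is Bang's argument [13]. One of the two vectors $z=\pm(4/\omega)P\sigma$ therefore satisfies
$$Gz=0,\qquad z_Z=0,\qquad\|z\|^2\le32m/\omega^2,\qquad z_j\ge1\ \ (j\in J)$$
for some set $J$ of size $m$.

*Step 3: a dense non-negative vector.* For each $i$, the sum of $t^2$ over those $t\in\{\tau,\tau/2,\tau/4,\dots\}$ with $t<|z_i|$ is at most $2z_i^2$. Hence, for any positive integer $N_0$, there is $t\in[2^{-N_0}\tau,\tau]$ such that
$$T_1=\{i\notin J:|z_i|>t\}\quad\text{satisfies}\quad t^2|T_1|\le\frac{64m}{\omega^2N_0}.$$
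Take $N_0=\lceil4096\,\Lambda^3/(\omega^3\gamma\eta^2)\rceil$ and $T=T_0\cup T_1$. Then $|T|=O(\tau K)$, $T\cap J=\emptyset$ and $T_1\cap Z=\emptyset$.

Put $w_j=z_j-t$ on $J$. This gives assertion 2 once $\tau\le\frac12$. Put $\bar x_i=t-z_i$ outside $J\cup T_1$, and $\bar x_i=0$ on that set. Then $0\le\bar x_i\le2\tau$. Since $\bar x-w$ agrees with $t\mathbf 1-z$ outside $T_1$,
$$Q_TG(\bar x-w)=tQ_TG\mathbf 1=tQ_Th .$$
Moreover,
$$\|h-Q_Th\|^2=\xi_T^T\Gamma_T^{-1}\xi_T\le\frac{4\Lambda^2|T_1|}{\omega\gamma}.$$
For $|F|\le Lm$ and small $\tau$, we obtain
$$\|G_F^TQ_TG(\bar x-w)\|\le t\|\xi_F\|+t\sqrt\Lambda\,\|h-Q_Th\|\le\sqrt{\tau Lm}+\frac\eta4\sqrt m\le\frac\eta2\sqrt m. \tag{6}$$

*Step 4: making the vector sparse.* We sample, as in Maurey's empirical method. Put $\theta=\eta/(10\sqrt L)$. Independently for each $i$, set $x_i=\theta$ with probability $\bar x_i/\theta$, and $x_i=0$ otherwise. Then $x$ vanishes on $J$, and $\mathbb E\|x\|_0\le2\tau K/\theta$.

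Let $\zeta=G^TQ_TG(x-\bar x)/\theta$. The entries of $G^TQ_TG$ are at most one in absolute value, and each row has squared norm at most $\Lambda$. Thus $\zeta_l$ is a sum of independent centered variables bounded by one, with total variance at most $V=2\Lambda\tau/\theta$. Bennett's estimate [14] for such a sum is
$$\mathbb E\,e^{\pm b\zeta_l}\le\exp\big(V(e^b-1-b)\big)\qquad(b\ge0).$$
Take $b=\log(1/V)$, which is at least one for small $\tau$. Since $([a]^+)^2\le e^{ba}$ for every real $a$,
$$\mathbb E\sum_l\big([\,|\zeta_l|-4\,]^+\big)^2\le2eV^4K=O(\tau m)\le m/3 .$$

By Markov's inequality, there is an outcome for which this sum is at most $m$ and $\|x\|_0\le6\tau K/\theta$. Assertion 1 follows. For this outcome and $|F|\le Lm$,
$$\theta\|\zeta_F\|\le\theta\big(4\sqrt{Lm}+\sqrt m\big)\le\tfrac\eta2\sqrt m .$$
Adding (6) gives assertion 3. ∎

## Appendix C. Proof of Lemma 3.4

We prove by induction on $|F|$ that $(H\mathbf 1_U)_j>0$ whenever $j\in U\subseteq F$. The choice $U=\{j\}\cup\{l:H_{lj}<0\}$ then gives (5).

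The assertion is clear for $U=\{j\}$. Otherwise put $T=F\setminus U$, $U'=U\setminus\{j\}$ and $a=\Gamma_{F\setminus\{j\}}^{-1}\mathbf 1_{U'}$, extended by zeros. By induction, the restriction $x$ of $a$ to $U'$ is positive there. Since $Ga$ is orthogonal to $G_T$, we have $Ga=Q_TGx$.

As $W(G,S)=0$, Lemma 3.1 gives a run on $\lambda\mathbf 1_T+x$ that first selects exactly $T$ and then has residual $Ga$. Every unselected true atom has score one. If $g_j^TGa\ge1$, some wrong atom could be selected next. Hence $g_j^TGa<1$.

Now apply $H$ to the identity $\mathbf 1_U=\Gamma_Fa+(1-g_j^TGa)e_j$. Since $a_j=0$,
$$(H\mathbf 1_U)_j=(1-g_j^TGa)H_{jj}>0. \qquad ∎$$

## Appendix D. Proof of Lemma 3.5

Suppose that $S^{3/2}>C_1K/(\omega^4\gamma^2)$, with $C_1$ sufficiently large. Then $S$ is large, and each of $K$, $1/\omega$ and $1/\gamma$ is at most $S^{3/2}$. We call an error *negligible* if it is at most $S^{O(1)}2^{-S}$, with an absolute implied constant.

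We form random least squares residuals and bound their negative correlations in two ways. The null space forces these correlations to be large, while positive semidefiniteness of $\Gamma$ forces them to be small.

*Step 1: random residuals.* Let $P$ project orthogonally onto the null space of $G$. The set $J=\{j:P_{jj}\ge\omega/2\}$ has at least $\omega K/2$ elements. All sums over $j$ below are over $J$.

Put $\kappa=S/20$. Given a probability vector $\pi\in\mathbb R^K$, define
$$\lambda_{jl}=\kappa\big(P_{jl}^2+1/K+\pi_l\big),\qquad\text{so that}\quad\sum_l\lambda_{jl}\le3\kappa.$$
For each $j\in J$, draw a set $F\ni j$ with $|F|\le S$, with probability proportional to $\prod_{l\in F\setminus\{j\}}\lambda_{jl}$. The normalizing constant is at least one, so
$$\Pr(|F|=S)\le\frac{(3\kappa)^{S-1}}{(S-1)!}\le2^{1-S}. \tag{7}$$

Let $u^F=\Gamma_F^{-1}e_j$, extended by zeros, and let $\phi^F=\Gamma u^F$. Then $\phi^F$ agrees with $e_j$ on $F$, $\|u^F\|\le1/\gamma$, and $\|\phi^F\|_\infty\le\|Gu^F\|\le\gamma^{-1/2}$. If $|F|<S$ and $l\notin F$, then $\Gamma_{F\cup\{l\}}u^F=e_j+\phi_l^Fe_l$, and so
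$$u_l^{F\cup\{l\}}=-\phi_l^F\,\big(\Gamma_{F\cup\{l\}}^{-1}\big)_{ll}. \tag{8}$$
The last factor is at least one because the atoms have unit norm.

Define $a_{jl}=\mathbb E[u_l^F]^+$ and $b_{jl}=\mathbb E[u_l^F]^-$. For $l\ne j$, define
$$p_{jl}=\mathbb E\big([\phi_l^F]^+\,1_{|F|<S}\big),\qquad n_{jl}=\mathbb E\big([\phi_l^F]^-\,1_{|F|<S}\big),$$
and set $p_{jj}=n_{jj}=0$. Adding $l$ to $F$ multiplies its probability by $\lambda_{jl}$. Thus (8) gives the first two of the following bounds, the norm bound on $u^F$ gives the third, and (5) gives the fourth:
$$\lambda_{jl}n_{jl}\le a_{jl},\qquad\lambda_{jl}p_{jl}\le b_{jl},\qquad\sum_la_{jl}\le\frac{\sqrt S}\gamma,\qquad\sum_lb_{jl}\le\frac1\gamma. \tag{9}$$
By (7), up to negligible errors in each entry,
$$\Gamma(a_{j\cdot}-b_{j\cdot})=e_j+p_{j\cdot}-n_{j\cdot}. \tag{10}$$

*Step 2: the upper bound.* Put $\bar a_l=\sum_ja_{jl}$ and $\bar b_l=\sum_jb_{jl}$. These depend continuously on $\pi$, and $\bar a\ne0$. By Brouwer's fixed point theorem, we can choose $\pi$ proportional to $\bar a+\sqrt S\,\bar b$. Then (9) gives, for all $j$ and $l$,
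$$\bar a_l+\sqrt S\,\bar b_l\le\frac{2K\sqrt S}{\gamma}\,\pi_l\le\frac{2K\sqrt S}{\gamma\kappa}\,\lambda_{jl}.$$
Using (9) again,
$$\sum_{j,l}(\bar a_lp_{jl}+\bar b_ln_{jl})\le\frac{2K\sqrt S}{\gamma\kappa}\sum_{j,l}\Big(b_{jl}+\frac{a_{jl}}{\sqrt S}\Big)\le\frac{80K^2}{\gamma^2\sqrt S}.$$

Expand $0\le(\bar a-\bar b)^T\Gamma(\bar a-\bar b)$ by means of (10). The negligible errors total less than one. Since $\|\bar a\|_1\le K\sqrt S/\gamma$ and $S\le K$, we get
$$\Sigma:=\sum_{j,l}\bar a_ln_{jl}\le\|\bar a\|_1+\frac{80K^2}{\gamma^2\sqrt S}+1\le\frac{82K^2}{\gamma^2\sqrt S}. \tag{11}$$

*Step 3: the lower bound.* Multiply (10) by row $j$ of $P$ and use $P\Gamma=0$. Up to a negligible error,
$$\frac\omega2\le P_{jj}\le\sum_l|P_{jl}|\,(p_{jl}+n_{jl}).$$
We have $|P_{jl}|\le\frac12\sqrt K(P_{jl}^2+1/K)\le\sqrt K\lambda_{jl}/(2\kappa)$. By (9) and our supposition on $S$,
$$\sum_l|P_{jl}|\,p_{jl}\le\frac{10\sqrt K}{\gamma S}\le\frac\omega8 .$$
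Hence $\sum_l|P_{jl}|\,n_{jl}\ge\omega/4$ for each $j\in J$.

Finally, (9) gives $\bar a_l\ge\kappa\sum_jP_{jl}^2n_{jl}$. Applying the Cauchy–Schwarz inequality first in $j$ and then in $l$,
$$\Sigma\ge\kappa\sum_l\Big(\sum_j|P_{jl}|\,n_{jl}\Big)^2\ge\frac\kappa K\Big(\frac{\omega^2K}8\Big)^2=\frac{\omega^4SK}{1280}.$$
Together with (11), this yields $S^{3/2}\le82\cdot1280\,K/(\omega^4\gamma^2)$, a contradiction for large $C_1$. ∎
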